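# The Price of Truncation in the Safe Linear Quadratic Regulator: An Iterated-Logarithm Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Schiffer and Janson (2025) learn a safety-constrained scalar linear system with $\tilde O(\sqrt T)$ regret relative to the best truncated linear controller. We ask how far this baseline can be from the best safe controller, and how many affine pieces it takes to close the gap. Let $L$ be the width of the safe region in noise standard deviations. For every sub-gaussian noise distribution, the worst-case cost ratio is $\Theta(L)$ for truncated linear controllers and $\Theta(L/\log L)$ for controllers with three or four pieces. With $2k+3$ or $2k+4$ pieces it is $\Theta\big(\sqrt{\log^{(k)}L}\big)$, where $\log^{(k)}$ is the $k$-fold logarithm and the constants do not depend on $k$. Hence $2\log^*L+O(1)$ pieces are necessary and sufficient for a constant ratio. The upper bounds are attained by explicit controllers that use no information about the noise beyond its sub-gaussian parameter.

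## 1 Introduction

### 1.1 Background and Motivation

A regret bound says that a learner does almost as well as a baseline, so its value depends on how good the baseline is. In unconstrained linear quadratic regulation (LQR), a linear controller is optimal. Under safety constraints, the optimal controller generally has no closed form, and regret is measured against a simpler class.

Schiffer and Janson (2025) propose the class of *truncated linear controllers*, which follow a linear rule except where it would be unsafe. They justify this class by comparing it with the weaker class of safe linear controllers. We make the comparison in the other direction, with all safe controllers.

### 1.2 Setting and Motivation

We use their scalar model, in which the expected next state must always lie in a given interval. The dynamics are known, since our question concerns the baseline itself.

The difficult systems are slow ones in which control is expensive, such as a building that is kept within a comfort band using little energy. Under a quadratic cost, many small corrections made early are cheaper than one large correction made at the boundary. A truncated linear controller can correct early only by raising its gain everywhere, including where no correction is needed.

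### 1.3 Our Contribution

A truncated linear controller has at most three affine pieces. We determine the worst-case loss for this class, and for every number of pieces from three on.

**Theorem 1 (Informal).** *For any sub-gaussian noise, the worst-case ratio between the best cost in a class and the best safe cost has the following order.*

| Class | Ratio |
|---|---|
| Truncated linear | $L$ |
| 3 or 4 pieces | $L/\log L$ |
| 5 or 6 pieces | $\sqrt{\log L}$ |
| 7 or 8 pieces | $\sqrt{\log\log L}$ |
| $2k+3$ or $2k+4$ pieces | $\sqrt{\log^{(k)}L}$ |

A learner with sublinear regret against truncated linear controllers can therefore still pay order $L$ times the optimal safe cost. One more breakpoint near each boundary removes almost all of this loss, but no fixed number of breakpoints makes it bounded.

### 1.4 Related Work

Dean et al. (2019), Li et al. (2021) and Hutchinson et al. (2026) study safe LQR learning against linear baselines. Schiffer and Janson (2024) treat abstract nonlinear baselines, and Schiffer and Janson (2025) treat truncated linear ones. These papers bound the distance from a learner to its baseline, and not the distance from the baseline to the optimum.

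For deterministic systems, the optimal constrained controller is piecewise affine (Bemporad et al., 2002). Projecting a policy onto a safe set is known to be able to lose optimality (Gros et al., 2020). Autenrieb et al. (2026) design non-myopic safety filters with trajectory-dependent suboptimality bounds. We know of no earlier sharp relation between the number of pieces and the cost ratio in stochastic constrained LQR.

Two earlier ideas guided the construction. For state-constrained diffusions, the optimal drift grows like the inverse distance to the boundary (Lasry and Lions, 1989). In queue control, a two-level policy can come within a logarithmic factor of optimal (Kim and Randhawa, 2018). Our proofs use the standard method of averaging test functions along a trajectory, and Appendix E compares a discrete generator with a diffusion generator in the spirit of Braverman and Dai (2017). We use none of these results as a black box.

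## 2 Preliminaries

### 2.1 Dynamics and Cost

The state follows $x_{t+1}=ax_t+bu_t+w_t$ from $x_0=0$. The noise variables are i.i.d. with mean $0$ and variance $1$, and satisfy $\mathbb E e^{sw}\le e^{\alpha^2s^2/2}$ for all $s$. Necessarily $\alpha\ge1$. The cost of a controller $\pi$ is
$$J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[qx_t^2+ru_t^2].$$
Throughout, $a,b,q,r>0$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $\alpha$, unless stated otherwise.

### 2.2 Safety Constraints

Let $I=[D_{\mathrm L},D_{\mathrm U}]$ with $D_{\mathrm L}<0<D_{\mathrm U}$, and let $\Pi$ be the projection onto $I$. A controller is *safe* if $y_t:=ax_t+bu_t\in I$ almost surely for all $t$. Let $J^*$ be the infimum of $J$ over safe causal controllers, which may be randomized and depend on the whole history.

Let $P>0$ solve the Riccati equation $P=q+a^2rP/(r+b^2P)$, and put
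$$\rho=\frac{ar}{r+b^2P}\in(0,1),\qquad \eta=1-\rho,\qquad \Gamma=P+\frac r{b^2}.$$
The unconstrained optimal controller would choose $y_t$ equal to $z_t:=\rho x_t$. We call $v_t=y_t-z_t$ the *intervention*. Completing the square gives $qx^2+ru^2+Py^2-Px^2=\Gamma v^2$. Every safe controller therefore satisfies
$$J(\pi)=P+\Gamma\Delta(\pi),\qquad \Delta(\pi):=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb Ev_t^2. \tag{1}$$
In these variables the system is
$$z_0=0,\qquad y_t=z_t+v_t\in I,\qquad z_{t+1}=\rho(y_t+w_t). \tag{2}$$
Let $\Delta^*$ be the infimum of $\Delta$ over safe controllers.

### 2.3 Baseline Classes

The truncated linear class $\mathcal C_{\mathrm{tr}}$ consists of the controllers with $y_t=\Pi((a-bK)x_t)$ and $a-bK\in[0,1]$. We call its member $y_t=\Pi(z_t)$ the *filter*.

**Definition 1.** The class $\mathcal P_n$ consists of the feedback laws $u=\pi(x)$ such that $ax+b\pi(x)\in I$ for every real $x$, and $\mathbb R$ can be partitioned into at most $n$ intervals on each of which $\pi$ is affine. Continuity is not required.

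Thus $\mathcal C_{\mathrm{tr}}\subset\mathcal P_3$. On an unbounded piece, safety forces $y$ to be constant.

### 2.4 Problem Statement

**Problem 1.** For a fixed noise distribution and a class $\mathcal C$, determine
$$\mathrm{Gap}(\mathcal C,L)=\sup_{a,b,q,r,\ D_{\mathrm U}-D_{\mathrm L}\le L}\ \inf_{\pi\in\mathcal C}\frac{J(\pi)}{J^*}.$$

Put $\log^{(0)}L=L$ and $\log^{(k+1)}L=\max\{1,\log(\log^{(k)}L)\}$. Let $\log^*L$ be the least $k$ with $\log^{(k)}L\le1$.

## 3 Theoretical Results

**Theorem 2.** *For every noise distribution as in Section 2.1, every $L\ge3$ and every $k\ge1$,*
$$\mathrm{Gap}(\mathcal C_{\mathrm{tr}},L)\asymp L,\qquad \mathrm{Gap}(\mathcal P_3,L)\asymp\mathrm{Gap}(\mathcal P_4,L)\asymp\frac L{\log L},$$
$$\mathrm{Gap}(\mathcal P_{2k+3},L)\asymp\mathrm{Gap}(\mathcal P_{2k+4},L)\asymp\sqrt{\log^{(k)}L}.$$

Because the constants do not depend on $k$, the next statement follows at once.

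**Corollary 3.** *There is $R_0=R_0(\alpha)$ such that, for every $R\ge R_0$, the least $n$ with $\mathrm{Gap}(\mathcal P_n,L)\le R$ is $2\log^*L+O_{\alpha,R}(1)$.*

The same number of pieces is already needed for an integrator.

**Proposition 4.** *For every $L\ge3$ there is an instance with $a=b=r=1$ and $I=[-L/2,L/2]$ in which, for every $k\ge1$, each $\pi\in\mathcal P_{2k+2}$ has $J(\pi)\gtrsim\sqrt{\log^{(k)}L}\,J^*$.*

The upper bound for $\mathcal P_{2k+3}$ is attained by Algorithm 1. Its constants $M$ and $\ell_*$ depend only on $\alpha$ and are fixed in Appendix C. From now on,
$$L=D_{\mathrm U}-D_{\mathrm L},\qquad D=\min(D_{\mathrm U},|D_{\mathrm L}|),\qquad D'=L-D.$$

> **Algorithm 1 (Ladder controller).**
>
> 1. Set $\theta_0=32\eta D+\sqrt\eta$. Set $\theta_1=32\alpha^2\theta_0$ if $\eta D'\le\alpha^2\theta_0$, and $\theta_1=\theta_0$ otherwise. Set $\ell=\min(1/\theta_1,L/4)$.
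> 2. If $\ell<\ell_*$, use the filter and stop.
> 3. Decrease $k$ if necessary so that the ordinary $k$-fold logarithm of $\ell$ is at least $1$. Set $\tau_{k+1}=\ell$ and $\tau_j=\log\tau_{j+1}$ for $j=k,\dots,1$. With $d_j=(1-2^{-j})\ell$ and $\beta_j=M4^j\tau_j/\ell^2$, define
> $$\Psi(\zeta)=\min\Big\{\ell,\ \zeta-\sum_{j=1}^k\beta_j(\zeta-d_{j-1})_+\Big\}. \tag{3}$$
> 4. At state $x$, let $z=\rho x$. If $z$ lies in the *core* $[D_{\mathrm L}+\ell,D_{\mathrm U}-\ell]$, set $y=z$. If $z$ lies at distance $\zeta>0$ from the core, let $y$ be the point on the same side at distance $\Psi(\zeta)$. Apply $u=(y-ax)/b$.

The analysis rests on two lemmas. Call a feedback controller *$\ell$-local* if $y\in I$ always lies between $z$ and the point of the core nearest to $z$. The ladder is $\ell$-local, and so is the filter. Define
$$\omega_\theta(y)=e^{\theta(y-D_{\mathrm U})}+e^{\theta(D_{\mathrm L}-y)},\qquad \Lambda=\omega_{1/\ell}(0)+\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,\omega_{1/\ell}(y_t).$$
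The quantity $\Lambda$ measures the time that a controller spends within about $\ell$ of the boundary. The first lemma turns this into a lower bound on the cost of every safe controller.

**Lemma 1.** *Let $\ell$ be as in step 1. If $\ell<\ell_*$, the filter has $\Delta\lesssim\Delta^*$. Otherwise every $\ell$-local controller has $\Lambda\lesssim\ell^2\Delta^*$.*

**Lemma 2.** *For any $\ell$ with $\ell_*\le\ell\le\min(L/4,\eta^{-1/2})$, steps 3 and 4 define an $\ell$-local controller in $\mathcal P_{2k+3}$ with $\Delta\lesssim\sqrt{\log^{(k)}\ell}\;\Lambda/\ell^2$.*

## 4 Proof Sketch of Theorem 2

This section gives intuition only. The full proofs are in Appendices B–E.

**Upper bounds.** Consider a spring of stiffness $\tau/\ell^2$ that acts across a boundary layer of width $\ell$. It lowers the probability of crossing the layer by a factor $e^{-\Theta(\tau)}$, and it costs about $\sqrt\tau$ times the optimum.

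Truncation is a spring of stiffness $1$, so it costs a factor $\ell$. A spring with $\tau\asymp\log\ell$ placed in front of it makes truncation rare enough to ignore, and costs only $\sqrt{\log\ell}$. That spring can in turn be shielded by one with $\tau\asymp\log\log\ell$, and so on.

**Lower bounds.** We choose a plant whose unconstrained optimal trajectory rarely reaches the boundary. The central piece of a good controller must then nearly agree with the unconstrained gain, so it does nothing for safety.

The remaining pieces have to bring the density of the state down to zero. A cost budget limits the slope of a piece in terms of the density where the piece starts. The slope in turn limits how far the density falls across the piece. Each piece thus gains one exponential, and $k$ pieces have to build a tower of height $k$ that reaches a power of $L$.

## 5 Discussion

The constants in Theorem 2 are not optimized, so the theorem describes growth rates and does not rank controllers at a given moderate width. The hard instances have small $q/r$ and slow closed loops. The latter is necessary: when $\rho$ is bounded away from $1$, Appendix B shows that the filter is within a constant factor of optimal.

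We have not shown that $2\log^*L+O_\varepsilon(1)$ pieces achieve ratio $1+\varepsilon$. We also leave open the analogous hierarchy in higher dimensions.

## Appendix A. Notation

Let $\mathcal F_t$ be generated by $w_0,\dots,w_{t-1}$ and the controller's internal randomness, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. For a sequence $\xi_t$, write
$$\langle\xi\rangle=\frac1T\sum_{t<T}\mathbb E\xi_t .$$
Safety gives $|x_{t+1}|\le L+|w_t|$, so every sequence averaged below has expectations bounded in $t$. Shifting its index therefore changes its average by a term that vanishes as $T\to\infty$. We suppress such additive terms.

Negating the state and the noise exchanges the two boundaries and preserves $\alpha$. We call this *reflection*.

## Appendix B. Proof of Lemma 1

We first show that time spent near the boundary is expensive. The inequality is a discrete analogue of Hardy's.

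**Lemma 3.** *There is $\theta_*=\theta_*(\alpha)\in(0,1/2]$ such that, if $\eta\le1/2$ and $32\eta D_{\mathrm U}\le\theta\le\theta_*$, every safe controller satisfies*
$$\langle e^{\theta(y-D_{\mathrm U})}\rangle\le\langle e^{\theta(z-D_{\mathrm U})}\rangle\lesssim\theta^{-2}\langle v^2\rangle, \tag{4}$$
$$\langle v^2\rangle\gtrsim\min\{\eta^2/\theta^2,\ \theta^2e^{-\theta D_{\mathrm U}}\}. \tag{5}$$

*Proof.* For small enough $\theta_*$ and $|s|\le\theta_*$,
$$\mathbb Ee^{sw}\ge1+s^2/2-|s|^3\mathbb E|w|^3/6\ge e^{s^2/4}.$$
Let $f(y)=e^{\theta(y-D_{\mathrm U})}$. By (2),
$$\mathbb E_tf(z_{t+1})\ge f(y_t)\,e^{-\theta\eta D_{\mathrm U}+\theta^2/16}\ge e^{\theta^2/32}f(y_t).$$
Since $f(\rho y_t)\le1$, we also have $\mathbb E_tf(z_{t+1})^2\lesssim f(\rho y_t)\le\mathbb E_tf(z_{t+1})$. Convexity and Cauchy–Schwarz give
$$\theta^2\langle f(z)\rangle\lesssim\langle f(z)-f(y)\rangle\le\theta\langle f(z)|v|\rangle\lesssim\theta\langle f(z)\rangle^{1/2}\langle v^2\rangle^{1/2}.$$
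This proves (4).

Averaging (2) gives $\eta\langle y\rangle=\langle v\rangle$. If $\langle v^2\rangle\le\eta^2/\theta^2$, then $\langle y\rangle\ge-1/\theta$, so Jensen's inequality gives $\langle f(y)\rangle\ge e^{-1-\theta D_{\mathrm U}}$. Now (4) gives (5). ∎

Next, run an $\ell$-local controller (with variables $\hat z,\hat y,\hat v$) and an arbitrary safe controller (with variables $z,y,v$) on the same noise. Put $U_t=\sum_{j=0}^t\rho^j|v_{t-j}|$.

**Lemma 4.** *Let $0\le\ell\le\min(L/4,1/\theta_0)$, $\gamma\ge0$ and $\theta\ge\theta_0$. Let $n_t=(\pm\hat y_t-\ell)_+$, with either sign. Then*
$$\mathbb E_te^{\gamma n_{t+j}}\le2\exp\Big(\gamma\rho^jn_t+\frac{\alpha^2\gamma^2(1-\rho^j)}{2\eta}\Big), \tag{6}$$
$$\max\{|\hat z_t-y_t|,\ |\hat y_t-y_t|\}\le\ell+U_t, \tag{7}$$
$$\langle U^2\omega_\theta(\hat y)\rangle\lesssim(1+\theta_0^{-4})\langle v^2\rangle. \tag{8}$$

*Proof.* Locality gives $\hat y_t\le\max(\hat z_t,D_{\mathrm L}+\ell)$. For the plus sign, this implies $n_{t+1}\le\rho|n_t+w_t|$, and so
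$$\mathbb E_t\cosh(\gamma n_{t+1})\le e^{\alpha^2\gamma^2\rho^2/2}\cosh(\gamma\rho n_t).$$
Iterating and using $\sum_{i=1}^j\rho^{2i}\le(1-\rho^j)/\eta$ proves (6). The minus sign follows by reflection.

Locality also gives $|\hat y_t-y_t|\le\max(|\hat z_t-y_t|,\ell)$. Since $\hat z_t-y_t=\rho(\hat y_{t-1}-y_{t-1})-v_t$, induction proves (7).

For (8), take $\gamma=\eta D/\alpha^2\le\theta_0$. On $I$ we have $\omega_\theta\le\omega_\gamma$. Apply (6) with both signs, using $n_t\le D_{\mathrm U}$ and $n_t\le|D_{\mathrm L}|$ respectively. With $\kappa=\eta D^2/(4\alpha^2)$, this gives
$$\mathbb E_t\,\omega_\theta(\hat y_{t+j})\lesssim\chi_j^2,\qquad \chi_j:=e^{-\kappa(1-\rho^j)}.$$
Comparison with an integral yields
$$\Sigma:=\sum_{j\ge0}\rho^j\chi_j\le1+\frac1\eta\int_0^1e^{-\kappa s}\,ds\lesssim1+\min\Big\{\frac1\eta,\frac1{\eta^2D^2}\Big\}\lesssim1+\theta_0^{-2}.$$
By Cauchy–Schwarz, $U_t^2\le\Sigma\sum_j\rho^j\chi_j^{-1}v_{t-j}^2$. Conditioning the $j$th term on $\mathcal F_{t-j}$ gives
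$$\mathbb E[U_t^2\omega_\theta(\hat y_t)]\lesssim\Sigma\sum_j\rho^j\chi_j\,\mathbb Ev_{t-j}^2 .$$
Averaging over $t$ proves (8). ∎

**Proof of Lemma 1.** By reflection, assume $D=D_{\mathrm U}$. The constant $\ell_*$ will satisfy $\ell_*\ge1/\theta_*$.

The filter is $0$-local and intervenes only when $\hat y_t\in\partial I$. By (7), $\hat v_t^2\le U_t^2\omega_{\theta_0}(\hat y_t)$. By (8), the filter therefore has $\Delta\lesssim(1+\theta_0^{-4})\Delta^*$.

Suppose $\ell<\ell_*$. If $\theta_1>1/\ell_*$, then $\theta_0\gtrsim1$ and we are done. Otherwise $L<4\ell_*$ and $\theta_0\le\theta_*$, so (4) with $\theta=\theta_*$ gives $\Delta^*\gtrsim1$. The filter has $|\hat v_{t+1}|\le|w_t|$, hence $\Delta\le1$, and we are again done.

Now suppose $\ell\ge\ell_*$, and put $\theta=1/\ell$. Lemma 3 applies. If $\ell=L/4$, then (4) gives $\Delta^*\gtrsim\ell^{-2}$, which suffices because $\Lambda\le4$.

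It remains to treat $\theta=\theta_1\asymp\theta_0$. We bound the three parts of $\Lambda$ in turn.

*The term at the origin.* We have $\theta^2/\eta\lesssim\theta D+\theta/\sqrt\eta$, and hence $\theta^2/\eta\lesssim1+\theta D$. So (5) gives
$$\omega_\theta(0)\le2e^{-\theta D}\lesssim\ell^2\Delta^*.$$

*The upper boundary.* Separating the cases $U_t\le\ell$ and $U_t>\ell$ in (7) gives
$$e^{\theta(\hat y_t-D_{\mathrm U})}\le e^2e^{\theta(y_t-D_{\mathrm U})}+\ell^{-2}U_t^2\omega_\theta(\hat y_t).$$
By (4) and (8), the average of the right side is $O(\ell^2\langle v^2\rangle)$. Now take the infimum over the safe controller.

*The lower boundary.* If $\eta D'\le\alpha^2\theta_0$, then $\theta\ge32\eta D'$, and the reflected argument applies. Otherwise $\theta=\theta_0$ and $D'>\alpha^2\theta/\eta$. Then (6), with $n_0=0$, gives
$$\mathbb Ee^{\theta(D_{\mathrm L}-\hat y_t)}\lesssim e^{-\theta D'+\alpha^2\theta^2/(2\eta)}\le e^{-\theta^2/(2\eta)}\le e^{-\theta D}\lesssim\ell^2\Delta^*.\qquad∎$$

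## Appendix C. Proof of Lemma 2

Let $1\le\ell\le\min(L/4,\eta^{-1/2})$ and write $\omega=\omega_{1/\ell}$. We first show that every $\ell$-local controller satisfies
$$\langle|v|\rangle\lesssim\Lambda/\ell. \tag{9}$$
By convexity, $\mathbb E_t\omega(z_{t+1})\le e^{\alpha^2/(2\ell^2)}\omega(y_t)+\eta\,\omega(0)$. Hence $\langle\omega(z)-\omega(y)\rangle\lesssim\Lambda/\ell^2$. If $z>y$, then $y\ge D_{\mathrm U}-\ell$, so
$$\omega(z)-\omega(y)\ge\omega'(y)|v|\ge(e^{-1}-e^{-3})|v|/\ell.$$
The case $z<y$ is symmetric, and (9) follows.

**Choice of constants.** Put $\xi_t=w_t+2/\ell$. Choose $C_0=C_0(\alpha)$ with $C_0\ge2+\mathbb E[\xi^2e^{|\xi|}]$ for all $\ell\ge1$, and set $M=192C_0$. Choose $\ell_*\ge\max(3,1/\theta_*)$ so that $32M\log^3\ell\le\ell$ for all $\ell\ge\ell_*$.

Since $\tau_1\ge1$ and $\tau_{j+1}\ge2\tau_j$, we have $2^j\le2\tau_j$. Thus $\beta_j\le4M\tau_j^3/\ell^2$ and $\sum_{j\le k}\beta_j\le1/\ell$. It follows that $0\le\Psi(\zeta)\le\min(\zeta,\ell)$. The controller is therefore $\ell$-local, and it has at most $2k+3$ pieces.

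**A drift inequality.** By reflection it suffices to bound the cost of the downward interventions. Put
$$c=D_{\mathrm U}-\ell,\qquad s_t=y_t-c,\qquad \zeta_t=(z_t-c)_+ .$$
Then $(s_t)_+=\Psi(\zeta_t)$ and $\langle e^{s/\ell}\rangle\le e\Lambda$. With $\beta_{k+1}:=1\le\tau_{k+1}^3/\ell^2$, the downward intervention satisfies
$$\zeta-s_+\le\sum_{j=1}^{k+1}\beta_j(\zeta-d_{j-1})_+ . \tag{10}$$
We have $z_{t+1}-c=\rho(s_t+w_t)-\eta c$ and $-\eta c\le1/\ell\le2\rho/\ell$. Hence $\zeta_{t+1}\le(s_t+\xi_t)_+$. For nondecreasing $f$ that vanishes on $(-\infty,0]$, it follows that
$$\langle f(\zeta)-f(s)\rangle\le\langle f(s+\xi)-f(s)\rangle. \tag{11}$$

**The first term of (10).** Take $f(s)=s_+^3$. Then $f(\zeta)-f(s)\ge\zeta^2(\zeta-s_+)\ge\beta_1\zeta^3$. Taylor's theorem gives
$$f(s+\xi)-f(s)\le3s_+^2\xi+3s_+\xi^2+|\xi|^3\mathbf 1\{s+|\xi|>0\}.$$
Since $s_+\le\ell$, the conditional mean of the right side is $O(s_++e^{s/\ell})$. So (11) gives $\beta_1\langle\zeta^3\rangle\lesssim\langle\zeta\rangle+\Lambda$.

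By (9), $\beta_1\langle\zeta\rangle\lesssim\Lambda/\ell$. As $\beta_1\ell\le1$, we get $\langle\zeta\rangle+\Lambda\lesssim\Lambda/(\beta_1\ell)$. Therefore
$$\beta_1^2\langle\zeta^2\rangle\le\beta_1^2\langle\zeta\rangle^{1/2}\langle\zeta^3\rangle^{1/2}\lesssim\sqrt{\beta_1}\,\Lambda/\ell\lesssim\sqrt{\tau_1}\,\Lambda/\ell^2 .$$

**The other terms.** Fix $1\le j\le k$, and put
$$m=d_j-2^{-j-1}\ell,\qquad \gamma=16\cdot2^j\tau_j/\ell\in[1/\ell,1],\qquad f(s)=\cosh(\gamma s_+)-1.$$
Since $f'(s)\le\gamma e^{\gamma s}$ and $f''(s)\le\gamma^2e^{\gamma s}$, we have $\mathbb Ef(s+\xi)-f(s)\le C_0\gamma^2e^{\gamma s}$ for every real $s$.

When $s>m$, we have $\zeta-s\ge\beta_j2^{-j-1}\ell=M\gamma/32$ and $f'(s)\ge\gamma e^{\gamma s}/3$. By convexity, $f(\zeta)-f(s)\ge2C_0\gamma^2e^{\gamma s}$ on this event, and $f(\zeta)-f(s)\ge0$ always. Thus (11) gives $\langle e^{\gamma s}\mathbf 1\{s>m\}\rangle\le\frac12\langle e^{\gamma s}\rangle$, and so
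$$\langle e^{\gamma(s-m)}\rangle\le2\langle e^{\gamma(s-m)}\mathbf 1\{s\le m\}\rangle\le2\langle e^{s/\ell}\rangle\lesssim\Lambda.$$
Because $\gamma(d_j-m)=8\tau_j$,
$$\langle(\zeta-d_j)_+^2\rangle\le2\gamma^{-2}\langle e^{\gamma(s+\xi-d_j)}\rangle\lesssim\ell^2\tau_{j+1}^{-8}\Lambda.$$
The $(j+1)$th term of (10) therefore has root mean square $O(\tau_{j+1}^{-1}\sqrt\Lambda/\ell)$. Since $\sum_j\tau_{j+1}^{-1}\le1$ and $1\le\tau_1\le e\log^{(k)}\ell$, Minkowski's inequality completes the proof. ∎

## Appendix D. Proof of the Upper Bounds in Theorem 2

By (1), it suffices to bound $\Delta/\Delta^*$. Take $\ell$ from step 1. By Lemma 1 we may assume $\ell\ge\ell_*$. The bound for $\mathcal P_{2k+3}\subset\mathcal P_{2k+4}$ then follows from Lemmas 1 and 2.

**Truncated linear controllers.** We show that the filter satisfies
$$\Delta\lesssim(\ell+L^{3/4})\Delta^*, \tag{12}$$
which is $O(L\Delta^*)$. We use $\langle v^2\rangle^2\le\langle|v|\rangle\langle|v|^3\rangle$.

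If $32\eta L\le\theta_*$, then (4) at both boundaries gives $\langle|v|^3\rangle\lesssim\langle\omega_{\theta_*}(z)\rangle\lesssim\langle v^2\rangle$. By (9) and Lemma 1,
$$\langle v^2\rangle\lesssim\langle|v|\rangle\lesssim\Lambda/\ell\lesssim\ell\Delta^*.$$

Otherwise $\ell\le\eta^{-1/2}\lesssim\sqrt L$. With $\omega=\omega_{1/\ell}$,
$$|v_{t+1}|^3\le|w_t|^3\omega(z_{t+1})\le|w_t|^3e^{|w_t|}\big(\omega(y_t)+\omega(0)\big).$$
Hence $\langle|v|^3\rangle\lesssim\Lambda$, and $\langle v^2\rangle\lesssim\Lambda\ell^{-1/2}\lesssim\ell^{3/2}\Delta^*$. This proves (12).

**Three pieces.** If $\ell\le L/\log L$, then (12) suffices. Otherwise $\eta\le\log^2L/L^2$, and Lemma 1 gives $\Delta^*\gtrsim\ell^{-2}e^{-D/\ell}\ge L^{-5/2}$.

Let $m$ be the midpoint of $I$, let $\beta=L^{-15/8}$, and use $y=\Pi(m+(1-\beta)(x-m))$. Then $y_t-m$ follows the recursion of the filter on $[-L/2,L/2]$, with $\beta$ in place of $\eta$. Inequality (6), whose proof does not use the initial state, with $\ell=0$ and $\gamma=\beta L/(2\alpha^2)$ gives
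$$\limsup_t\mathbb P(y_t\in\partial I)\le4\exp\big(-L^{1/8}/(8\alpha^2)\big).$$
Since $|v_t|\le\eta|x_t|+\beta|x_t-m|+|w_{t-1}|\mathbf 1\{y_t\in\partial I\}$, this controller has $\Delta\lesssim L^{-7/4}\lesssim L^{3/4}\Delta^*$. ∎

## Appendix E. Proof of the Lower Bounds

Since every gap is at least $1$, we may assume that $L$ exceeds a constant depending on $\alpha$, and that $k\le\log^*L$. In this appendix, $o(1)$ refers to $L\to\infty$.

Any $\rho\in(0,1)$ and any $P\in(0,\rho^{-2}-1)$ arise from the plant
$$b=r=1,\qquad a=\rho(1+P),\qquad q=P\big(1-\rho^2(1+P)\big).$$
Viewed as sets of maps $x\mapsto y$, our classes do not depend on the plant. Letting $P\to0$ in (1), we see that for Theorem 2 it suffices to choose $\rho$ and $I$ and to bound $\Delta/\Delta^*$ from below.

### E.1 Truncated Linear Controllers

Take $I=[1-L,1]$ and $\eta=L^{-2}$. Lemma 2 with $\ell=L/4$ and $k=\log^*L$ gives $\Delta^*\lesssim L^{-2}$.

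For a truncated linear controller, put $d=y-x=v-\eta x$. The identity $x_{t+1}=y_t+w_t$ gives $\langle d\rangle=0$ and
$$1=\langle x^2-y^2\rangle=\langle d^2-2yd\rangle\le\langle d^2\rangle+4L\langle(-d)_+\rangle.$$
Since $y$ lies between $0$ and $x$, we have $(-d)_+\le x_+\lesssim e^{\theta_*(z-1)}$. So (4) gives $\langle(-d)_+\rangle\lesssim\langle v^2\rangle$. Also $\langle d^2\rangle\le2\langle v^2\rangle+O(L^{-2})$. Hence $\langle v^2\rangle\gtrsim1/L\gtrsim L\Delta^*$. ∎

### E.2 A Family of Symmetric Instances

For $2\le B\le10\sqrt{\log L}$, take
$$I=[-L/2,L/2],\qquad \sigma=\frac L{2B},\qquad \eta=\frac1{2\sigma^2},\qquad s^*=B+\frac1B .$$
Write $(X,Y,Z)=(x,y,z)/\sigma$, so that $|Y|\le B$. Let $\varphi$ be the standard normal density.

Suppose $f'=g>0$, where $g\le L^{O(1)}$ on $[-B,B]$ and
$$|g'(s)|\lesssim(B+|s|)g(s),\qquad |g''(s)|\lesssim(B+|s|)^2g(s).$$
The first inequality implies $g(Y+t)\le g(Y)e^{O(B|t|+t^2)}$. Since $Z_{t+1}-Y_t=-Y_t/(2\sigma^2)+\rho w_t/\sigma$, Taylor's theorem and sub-gaussianity give
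$$2\sigma^2\big(\mathbb E_tf(Z_{t+1})-f(Y_t)\big)=g'(Y_t)-Y_tg(Y_t)+O\big(B^2g(Y_t)/\sigma\big). \tag{13}$$
The event $|Z_{t+1}|>s^*$ requires $|w_t|>\sigma/B$. By Cauchy–Schwarz,
$$\langle g(Z)|v|\mathbf 1\{|Z|>s^*\}\rangle\le e^{-\sqrt L}. \tag{14}$$

We apply this to $g(s)=e^{2B(s-B)}$ and to
$$g_\pm(s)=e^{\lambda s^2/2}\int_{-\infty}^se^{-\lambda t^2/2}\,dt,\qquad\lambda=1\pm B^{-2}.$$
The functions $g_\pm$ are increasing. They satisfy $g_\pm'=1+\lambda sg_\pm$ and $g_\pm(s)\gtrsim1/(1+|s|)$, so they meet the conditions above. Moreover $(1+|s|)g_\pm(s)\lesssim1$ for $s\le1$, and $g_\pm(s^*)\lesssim1/\varphi(B)$.

For $g_\pm$, the right side of (13) equals $1\pm B^{-2}Yg_\pm(Y)+O(B^2g_\pm(Y)/\sigma)$. Treating $Y\le1$ and $Y>1$ separately shows that it is
$$\text{at most }O(1)\text{ for }g_-,\qquad\text{and at least }\frac12+\frac{g_+(Y)}{2B^2}\text{ for }g_+\text{ when $B$ is large}. \tag{15}$$

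**Lemma 5.** *These instances satisfy $\Delta^*\lesssim B\varphi(B)/\sigma^2$.*

*Proof.* Use the ladder with $\ell=\sigma/(2B)$ and $k=\log^*L$. Let $f'=g_-$ and $F(s)=f(s)+f(-s)$. By (15) and reflection, $\langle F(Z)-F(Y)\rangle\lesssim\sigma^{-2}$.

When $v\ne0$, the intervention points towards the origin and $|Y|\ge B-1/(2B)$. There,
$$|F'(Y)|=e^{\lambda Y^2/2}\int_{-|Y|}^{|Y|}e^{-\lambda t^2/2}\,dt\gtrsim1/\varphi(B).$$
Convexity of $F$ now gives $\langle|v|\rangle\lesssim\varphi(B)/\sigma$.

Next take $f'=g=e^{2B(s-B)}$, for which $g'(Y)-Yg(Y)\ge Bg(Y)$. By (13), convexity and (14),
$$\frac B{4\sigma^2}\langle g(Y)\rangle\le\langle f(Z)-f(Y)\rangle\le\frac{\langle g(Z)|v|\rangle}\sigma\lesssim\frac{\varphi(B)}{\sigma^2}.$$
Here $g(Y)=e^{(y-D_{\mathrm U})/\ell}$. Together with the reflected bound and $\omega_{1/\ell}(0)=2e^{-2B^2}$, this gives $\Lambda\lesssim\varphi(B)/B$. Lemma 2 finishes the proof. ∎

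Now fix a controller in $\mathcal P_n$, and fix $T$ so large that the suppressed terms are negligible. The function $V=2\sigma v$ is piecewise affine in $X$, with slope $-2\rho\sigma^2$ on the unbounded pieces. Put
$$A=\langle V^2\rangle,\qquad R=\max\Big\{1,\frac A{B\varphi(B)}\Big\}.$$
By Lemma 5, it suffices to prove the claimed lower bounds for $R$.

### E.3 An Approximate Density

Let $\mu$ be the average of the laws of $X_0,\dots,X_{T-1}$. Define
$$m(X)=V(X)-X,\qquad p(s)=\int_{(-\infty,s]}m\,d\mu,\qquad \delta=L^{-2/5}.$$
The measure $\mu$ need not have a density, but $p$ serves as one.

**Lemma 6.** *Suppose $A\le L^{1/100}$.*

*(a) Every interval $E\subset[-B-2,B+2]$ satisfies $|\mu(E)-\int_Ep|\le\delta$. Also $|p(s^*)|\le\delta$.*

*(b) Suppose $B\le\sqrt{\log L}/10$, $-3\le c\le c'\le s^*$ and $p(c)\ge0$. If $V$ is affine on $(c,c')$ with $|V|\le L^{1/10}$ there, and $Q:=\int_c^{c'}|V|\le(\log L)/100$, then*
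$$p(c')\ge e^{-Q}p(c)\,\frac{\varphi(c')}{\varphi(c)}-L^{-1/10}.$$

*(c) Suppose $B\ge\sqrt{\log L}/10$, $A\le L^{-1/500}$ and $n\le\log L$. Then $p=\varphi+o(1)$ uniformly on $[-1,1]$. On any piece $E_0$ that contains an open subinterval of $[-1,1]$ of length $2/n$,*
$$|V(X)|\lesssim n^{3/2}\sqrt A\,(1+|X|).$$

*Proof.* (a) We have $\int X^2d\mu\le B^2+1$, so $|p|\le\|m\|_{L^2(\mu)}\le L^{1/100}$. The state satisfies
$$X_{t+1}=X_t+\frac{m(X_t)}{2\sigma^2}+\frac{w_t}\sigma .$$
Let $h:\mathbb R\to[0,1]$ be $\sqrt L$-Lipschitz and supported in $[-B-3,B+3]$, and let $f'(s)=-\int_s^\infty h$. Taylor's theorem gives
$$2\sigma^2\big(\mathbb E_tf(X_{t+1})-f(X_t)\big)=(f'm+h)(X_t)+O\Big(\frac{m(X_t)^2+\sqrt L\,|m(X_t)|}{\sigma^2}+\frac{\sqrt L}\sigma\Big).$$
The average of the left side vanishes as $T\to\infty$, uniformly in $h$. By Fubini's theorem, $\int f'm\,d\mu=-\int hp$. Hence $|\int h\,d\mu-\int hp|\lesssim\sqrt L/\sigma$. Approximating $\mathbf 1_E$ from above and below by such functions adds an error $O(L^{1/100-1/2})$, which proves the first claim.

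For the second, $\int m\,d\mu=2\sigma^2\mathbb EX_T/T$ is negligible, and Chebyshev's inequality gives $\mu(|X|>s^*)\le B^2/\sigma^2$. Cauchy–Schwarz then gives $|p(s^*)|\le\delta$.

We record two consequences. Integrating (a) over level sets shows that, for affine $\psi$,
$$\Big|\int_E\psi\,d\mu-\int_E\psi p\Big|\le3\delta\sup_E|\psi|. \tag{16}$$
Also, each point $s\in[-B-2,B+2]$ has $|m(s)|\,\mu(\{s\})\le L^{1/100}\sqrt\delta=L^{-0.19}$.

(b) By these two facts, for $s\in[c,c']$,
$$p(s)=p(c)+\int_c^smp+e(s),\qquad|e(s)|\le2L^{-0.19}.$$
Since $\int_c^{c'}|m|\le(\log L)/50$, Gronwall's inequality gives
$$\Big|p(c')-p(c)\exp\int_c^{c'}m\Big|\le2L^{-0.17}.$$
Finally, $\exp\int_c^{c'}m\ge e^{-Q}\varphi(c')/\varphi(c)$.

(c) For $|s|\le B+1$, (16) gives
$$p(s)=p(0)-\int_0^stp(t)\,dt+e(s),\qquad |e(s)|\le\epsilon:=\sqrt A+3\delta(B+1).$$
Solving this equation,
$$p(s)=p(0)e^{-s^2/2}+e(s)-\int_0^ste(t)e^{(t^2-s^2)/2}\,dt .$$
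So $|p(s)-p(0)e^{-s^2/2}|\le2\epsilon$. Integrating over $[-B-1,B+1]$ and using (a) gives $p(0)=\varphi(0)+o(1)$, which proves the first claim.

By (a), each outer third of the given subinterval has mass at least $1/(8n)$. Each therefore contains a point with $V^2\le8nA$. These two points are at least $2/(3n)$ apart, and $V$ is affine on $E_0$, which gives the bound. ∎

A piece $E_0$ as in (c) always exists. After reflection if necessary, at most $\lfloor(n-1)/2\rfloor$ pieces lie to its right.

### E.4 Three or Four Pieces

Take $n=4$ and $B=10\sqrt{\log L}$. We may assume $R\le L$, so that $A\le L^{-48}$. By Lemma 6(c), $|v|\le L^{-20}(1+|X|)$ on $E_0$. In particular $E_0$ is bounded, so exactly one piece $E_1$ lies to its right. On $E_1$, $y$ equals a constant $\bar y$.

By (13), (15) and convexity,
$$\frac1{4\sigma}+\frac{\langle g_+(Y)\rangle}{4\sigma B^2}\le\langle g_+(Z)|v|\rangle .$$
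The pieces to the left of $E_0$ have $Z\le1$, so they contribute $O(\sqrt A/\sigma)$ to the right side. Conditioning on the previous step shows that $E_0$ contributes $O(L^{-20}B\langle g_+(Y)\rangle)$. Both terms are absorbed by the left side. By (14) and $g_+(s^*)\lesssim1/\varphi(B)$,
$$\langle|v|\mathbf 1\{X\in E_1\}\rangle\gtrsim\varphi(B)/\sigma. \tag{17}$$

We claim that $\mu(E_1)\lesssim\langle v^2\rangle$. Since $\mathbb Ew_+\ge1/(2\mathbb E|w|^3)$, the Paley–Zygmund inequality gives $\epsilon=\epsilon(\alpha)>0$ with $\mathbb P(w\ge3\epsilon)\ge\epsilon$.

If $z\ge\bar y+\epsilon$ throughout $E_1$, then $|v|\ge\epsilon$ there and the claim holds. Otherwise $E_1$ contains every state with $z\ge\bar y+\epsilon$. A visit to $E_1$ followed by $w_t\ge3\epsilon$ then gives $z_{t+1}\ge\bar y+\epsilon$, because $\eta L=o(1)$. So $|v_{t+1}|\ge\epsilon$, and the claim holds again.

By Cauchy–Schwarz and (17), $\langle v^2\rangle\gtrsim\varphi(B)/\sigma$. Hence $R\gtrsim\sigma/B\asymp L/\log L$. ∎

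### E.5 One Exponential per Piece

**Lemma 7.** *Let $2\le B\le\sqrt{\log L}/10$, $R\le L^{1/400}$ and $-3\le c_0\le\dots\le c_k\le s^*$, with $k\ge1$. Suppose that $V$ is affine on each $(c_j,c_{j+1})$ and has slope $-2\rho\sigma^2$ on $(c_k,s^*)$. If $p(c_0)\ge\varphi(c_0)/10$, then $R\gtrsim\sqrt{\log^{(k)}L}$.*

*Proof.* **One piece.** Let $V$ be affine on $(c,c')\subset[-3,s^*]$, and suppose
$$p_0:=p(c)\ge R\varphi(c)/S,\qquad1\le S\le L^{1/100}.$$
Put $\nu=B(s^*-c)$. Then $\varphi(B)/\varphi(c)\lesssim e^{-\nu/4}$. For $B\ge6$ and $c\le B$ this follows from $B+c\ge B/2$, and in the remaining cases both sides are of constant order. Hence, for some $C_2=C_2(\alpha)$,
$$A\le C_2BSe^{-\nu/4}p_0 .$$

Let $h=\epsilon/(BS)$ for a small constant $\epsilon$, and note that $p_0h\ge L^{-1/20}$, which is much larger than $\delta$. Let $N=\sup_{[c,c+h]}|p-p_0|$. By Lemma 6(a), $\mu((c,c+h])\le2(p_0+N)h$. The definition of $p$ and Cauchy–Schwarz give
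$$N\le4B(p_0+N)h+\sqrt{2A(p_0+N)h}\le(p_0+N)\big(4\epsilon+\sqrt{2C_2\epsilon}\big)\le\frac{p_0+N}3 .$$
So $p\ge p_0/2$ on $[c,c+h]$. There are two cases.

(i) If $c'\le c+h$, then $\varphi(c)\ge\varphi(c')/2$, and so $p(c')\ge R\varphi(c')/(4S)$.

(ii) Otherwise each outer third of $(c,c+h)$ has mass at least $p_0h/7$. Each therefore contains a point where
$$|V|\le\sqrt{7A/(p_0h)}\lesssim BSe^{-\nu/8}.$$
So the slope of $V$ is $O(B^2S^2e^{-\nu/8})$. Since $c'-c\le\nu/B$, we have $|V|\lesssim BS^2(1+\nu)e^{-\nu/8}$ on the whole piece. Hence $\int_c^{c'}|V|\le C_3S^2$ for some $C_3=C_3(\alpha)$.

Put $C_1=C_3+3$ and $S'=\exp(C_1S^2)$. We claim that
$$S'\le L^{1/100}\quad\Longrightarrow\quad p(c')\ge R\varphi(c')/S'. \tag{18}$$
In case (i) this is immediate. In case (ii), Lemma 6(b) gives $p(c')\ge4R\varphi(c')/S'-L^{-1/10}$, and $\varphi(c')/S'\ge L^{-1/10}$.

**Iteration.** Let $S_0=10R$ and $S_{j+1}=\exp(C_1S_j^2)$. Suppose $S_k\le L^{1/100}$. Applying (18) repeatedly gives $p(c_k)\ge R\varphi(c_k)/S_k$.

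Now consider the piece $(c_k,s^*)$. Case (ii) is impossible, because $2\rho\sigma^2$ is much larger than $B^2S_k^2$. Case (i) gives $p(s^*)>\delta$, which contradicts Lemma 6(a). Therefore $S_k>L^{1/100}$.

Put $t_j=100C_1S_j^2$. Then $t_{k-1}>\log L$, and $t_{j+1}=100C_1e^{t_j/50}\le e^{t_j}$. It follows that $t_0\ge\log^{(k)}L$, which is the claim. ∎

### E.6 Five or More Pieces

Take $n=2k+4$ and $B=\sqrt{\log L}/10$. We may assume $R\le L^{1/400}$, so that $A\le L^{-1/500}$. At most $k+1$ pieces lie to the right of $E_0$.

Choose $c\in[-1,1]$ in the interior of $E_0$, and put $c_0=\min(\sup E_0,s^*)$. By Lemma 6(c), $p(c)=(1+o(1))\varphi(c)$, and both $\sup_{(c,c_0)}|V|$ and $\int_c^{c_0}|V|$ are $o(1)$. Lemma 6(b) gives $p(c_0)\ge\varphi(c_0)/10$.

Let $c_1,\dots,c_k$ be the subsequent breakpoints, capped at $s^*$ and with repetitions if there are fewer than $k$. Lemma 7 gives $R\gtrsim\sqrt{\log^{(k)}L}$. This completes the proof of Theorem 2. ∎

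### E.7 Proof of Proposition 4

Take $B=2$ and $P=\eta/\rho$, so that $a=b=r=1$ and $\eta=8/L^2$. By (1), $J=\Gamma(\eta+\Delta)$. Lemma 5 gives $J^*\lesssim\Gamma/L^2$, so it again suffices to bound $R$ from below. We may assume $R\le L^{1/400}$.

Let $n=2k+2$. The interval $[-s^*,s^*]$ has length $5$ and mass $1-o(1)$. Its intersection $E$ with some piece therefore satisfies
$$\mu(E)\ge\frac{|E|}{10}+\frac1{4n}.$$
After reflection if necessary, at most $k$ pieces lie to the right of this one. By Lemma 6(a), some $c_0\in E$ has $p(c_0)\ge1/10$. Lemma 7, applied with the subsequent breakpoints as in Section E.6, gives $R\gtrsim\sqrt{\log^{(k)}L}$. ∎
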